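# A Square-Root Law for Fair Pre-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers fair pre-processing, in which a data owner modifies training data so that a second party, the modeler, obtains a fair predictor by ordinary learning. We ask how far the modeler can outperform anything the owner could have built. For equalized odds, the answer is a square in sample size. Suppose that an owner reads $m$ records and then relabels and reweights the data so that the Bayes-optimal modeler is fair, for every distribution in a model class that is convex within each protected group. We give a black-box procedure, ScoreExtractor, that turns this owner into a learner. The learner reads $O(m^2)$ records and matches the modeler's error rates on each distribution in the class. For the unrestricted class, it also matches the modeler under all convex Lipschitz losses and runs in polynomial time. A parallel theorem, with one more logarithmic factor, covers fair representations. The exponent 2 is attained in both settings. No such bound holds for relabeling under statistical parity or equal opportunity, or when features and labels may be changed together.

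**Keywords:** algorithmic fairness, pre-processing, equalized odds, fair representations, sample complexity

## 1. Introduction

Methods for fair classification act before, during, or after training. Those that act before training, by *pre-processing* the data, make a distinctive promise: the party responsible for fairness need not be the party that is good at prediction. A hospital or an agency could repair its data once and leave the modeling to others with more data, more computation, or better algorithms.

The pre-processing extension of FairScoreTransformer (FST; Wei, Natesan Ramamurthy, and Calmon, 2021) does not keep this promise. The owner fits a classifier, transforms its scores to make them fair, and publishes labels weighted by the transformed scores. At best the modeler recovers those scores, which the authors list as a limitation. It looks like an artifact of the method. An owner could retain part of the true labels, and a stronger modeler might find in them what the owner missed. The difficulty under equalized odds (Hardt et al., 2016) is that the error rates then depend on how much the modeler finds in each group.

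Our objective is to determine how much of this limitation is inherent, over all pre-processing algorithms. In Section 2, we formulate the question for the two standard kinds of owner: one changes labels and weights, and the other publishes a fair representation of the features.

In Section 3, we show that the limitation can be broken. For a $d$-dimensional linear class, an owner can enforce equalized odds and preserve the signal after reading $O(\sqrt d)$ records. Nontrivial prediction can require $\Omega(d)$ records.

In Sections 4 and 5, we prove the main result: this quadratic advantage is the largest possible. Our procedure, ScoreExtractor, runs the owner on real and synthetic labels and learns from the differences in its behavior. It never calls the modeler. After reading about $m^2$ records, it does as well as the modeler on each individual distribution. Thus, if a level of fair performance takes $n$ records to learn, it takes about $\sqrt n$ records to enable by pre-processing.

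Table 1 summarizes the results, including the cases in which the law fails.

| Owner changes | Modeler | Criterion | Records needed to match the modeler |
|---|---|---|---|
| labels, weights | Bayes-optimal | equalized odds | $\Theta(m^2)$ |
| features | arbitrary | equalized odds or equal opportunity | $\Omega(m^2)$ and $O(m^2\log\lvert\mathcal X\rvert)$ |
| labels, weights | Bayes-optimal | statistical parity or equal opportunity | not bounded in terms of $m$ |
| labels, weights, features | Bayes-optimal | equalized odds | not bounded in terms of $m$ |

*Table 1: Worst-case cost of replacing an owner who reads $m$ records by a learner, at fixed small tolerances. $\mathcal X$ is the feature space.*

Section 6 concludes the paper, and Appendix A contains the deferred proofs.

### 1.1 Related Work

Relabeling and reweighting were studied by Kamiran and Calders (2012), and Calmon et al. (2017) transform features as well. Methods that equalize error rates in this way tune their weights by fitting classifiers (Agarwal et al., 2018; Jiang and Nachum, 2020; Zeng et al., 2024). Representations for equalized odds are also trained together with a predictor (Madras et al., 2018; Zhao et al., 2020). Sohn et al. (2026) give downstream guarantees for a task-tailored pre-processing method. Post-processing is optimal when its base models are (Xian and Zhao, 2024) and is hard to beat empirically (Cruz and Hardt, 2024). These works analyze particular methods, whereas our bounds apply to every owner.

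The closest negative result is that of Lechner et al. (2021). They show that one fixed representation cannot in general permit accurate prediction and guarantee equalized odds for two different labelings. We also compare labelings, but our owner sees data and may respond differently to each. The main task is to construct a labeling that the owner cannot tell from the truth.

That predictability can be estimated from $\sqrt d$ samples is known (Kong and Valiant, 2018), and Section 3 applies this idea. In the other direction, Vadhan (2017) and Kothari and Livni (2018) convert refutation algorithms into learners with polynomial overhead. Jia and Polyanskiy (2025) relate testing to the square root of estimation complexity for orthosymmetric convex sets in the Gaussian sequence model.

Building a simulator by repeatedly correcting it against a distinguisher is the method of Trevisan et al. (2009) and of outcome indistinguishability (Dwork et al., 2021). Marcussen et al. (2025) treat distinguishers that see many samples. A direct use of the hybrid argument yields advantage $1/m$ per step, which leads to $m^2$ rounds and $m^3$ records. We need only $O(m)$ rounds because we use the chain rule for relative entropy instead. That step is in the spirit of Vadhan and Zheng (2012) and of the averaged predictive distributions of Yang and Barron (1999).

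## 2. Problem Formulation

Let $X$ denote the features, $A\in\{1,\dots,K\}$ the protected attribute with $K\ge2$, and $Y\in\{0,1\}$ the outcome. As in the finite-sample theory of Wei et al. (2021), $A$ is part of $X$, so the feature space $\mathcal X$ splits into groups $\mathcal X_1,\dots,\mathcal X_K$. We take $\mathcal X$ finite but arbitrarily large. The feature distribution $P_X$ is fixed, has full support, and is known to all parties. Norms of functions are taken in $L_2(P_X)$.

The unknown is the *population score* $r(x)=\Pr(Y=1\mid X=x)$, which lies in a known class $\mathcal R\subseteq[0,1]^{\mathcal X}$. For any score function $q$, let $P_q$ be the corresponding law of a record $(X,Y)$. Write $q_1=q$, $q_0=1-q$, and $\pi_{a,y}(q)=P_q(A=a,Y=y)$. A *block* is a sequence of $m\ge1$ independent records.

### 2.1 Owners and Modelers

An *owner* is a randomized algorithm that reads one block and outputs a pre-processing rule. A *learner* reads records and outputs a score directly.

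A *relabeling owner* outputs weights $w(x,y,y')\ge0$ with $w(x,y,0)+w(x,y,1)>0$. A record $(x,y)$ is published as $(x,y')$ with weight $w(x,y,y')$, for $y'=0,1$. The rule is *unweighted* if these two weights always sum to one. In the published population, the probability of label 1 at $x$ is $\psi(x,r(x))$, where

$$
\psi(x,v)=\frac{v\,w(x,1,1)+(1-v)\,w(x,0,1)}{\sum_{y'}\big[v\,w(x,1,y')+(1-v)\,w(x,0,y')\big]}. \tag{1}
$$

We adopt the idealization of the modeler made by Wei et al. (2021).

**Assumption 1 (modeler).** *Given relabeled data, the modeler outputs the conditional probability of the published label, $S=\psi(X,r(X))$, or a thresholded version of it.*

In the second case we absorb the threshold into $\psi$. Either way, $\psi(x,\cdot)$ is monotone, in a direction that may depend on $x$. FST is the special case in which $\psi(x,v)$ does not depend on $v$.

A *representation owner* outputs a channel $\kappa$ from $\mathcal X$ to a finite set and publishes $Z\sim\kappa(\cdot\mid X)$ in place of $X$. Here the modeler may output any $S=f(Z)\in[0,1]$, with $f$ depending on $\kappa$ and $r$.

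### 2.2 Fairness Measure

We use equalized odds in its generalized form, which compares mean scores.

**Definition 1.** *An owner is $\epsilon$-fair on $\mathcal R$ if, for every $r\in\mathcal R$, there are $t_0,t_1\in[0,1]$ such that*

$$
\big|\mathbb E[(S-t_y)\mathbf 1(A=a,Y=y)]\big|\le\epsilon\qquad\forall\,a,y. \tag{2}
$$

*The expectation covers the owner's block, its coins, and an independent test record. For a representation owner, (2) is required of every modeler, with $t_y$ depending on the modeler.*

This requirement is deliberately weak, which strengthens our main theorems. An owner whose group-wise rates are within $\epsilon$ of the overall rates with probability $1-\delta$ is $(\epsilon+\delta)$-fair. *Equal opportunity* is (2) for $y=1$ only.

### 2.3 Utility Measures

The *rates* of a score are the means $\mathbb E[S\mid A=a,Y=y]$. For a possibly randomized classifier, they determine every cost-sensitive risk. We summarize them by the Youden index $J(S)=\mathbb E[S\mid Y=1]-\mathbb E[S\mid Y=0]$. For probabilistic scores we also use the Brier score $\mathbb E(Y-S)^2$ and other convex losses.

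## 3. Pre-Processing Without a Score Function

The owner does not need to know $r$. It suffices to know the rates $\mu_{a,y}=\mathbb E[r(X)\mid A=a,Y=y]$ that the modeler would attain on unmodified data. These depend on $r$ only through the base rates and $c_a=\mathbb E[\mathbf 1(A=a)r(X)^2]$:

$$
\pi_{a,1}\mu_{a,1}=c_a,\qquad \pi_{a,0}\mu_{a,0}=\pi_{a,1}-c_a. \tag{3}
$$

Given estimates $\hat\mu_{a,y}\in[0,1]$, set

$$
\hat\rho_a=\hat\mu_{a,1}-\hat\mu_{a,0},\qquad \hat\rho=\max\{0,\min_a\hat\rho_a\},\qquad \tau=\frac{\hat\rho}{2-\hat\rho}.
$$

Let $\beta_a=\tau/\hat\rho_a$, with $\beta_a=0$ if $\tau=0$. The owner publishes a label $Y'$ with

$$
\Pr(Y'=1\mid A=a,Y=y)=\frac12+\beta_a\Big(y-\frac{\hat\mu_{a,0}+\hat\mu_{a,1}}2\Big). \tag{4}
$$

This rule uses no feature other than $A$.

**Proposition 2.** *Suppose that, on each group, the functions in $\mathcal R$ lie in a known linear space of dimension at most $d$. Let $m\ge2$ and $\epsilon_m=3/\sqrt m+2\sqrt d/m$. There are estimates from $m$ records for which rule (4), with an unthresholded modeler, is $2\epsilon_m$-fair on $\mathcal R$. If all $\pi_{a,y}(r)\ge\eta$, the rates in (2) satisfy*

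$$
t_1-t_0\ge\frac{\rho}{2-\rho}-\frac{8K\epsilon_m}{\eta},\qquad\text{where }\rho=\min_a(\mu_{a,1}-\mu_{a,0}).
$$

To compare this owner with a learner, let $d$ be even and let $P_X$ be uniform on $\{1,\dots,d\}\times\{1,2\}$, the second coordinate being $A$. Let $\mathcal H_d$ be the set of $\{0,1\}$-valued $r$ with $r(j,1)=r(j,2)$ and $r(2j,a)=1-r(2j-1,a)$. On this family all $\pi_{a,y}$ equal $1/4$.

**Proposition 3.** *Fix $\epsilon\in(0,1)$. There are a relabeling owner and a representation owner that read $O_\epsilon(\sqrt d)$ records, are $\epsilon$-fair on all of $[0,1]^{\mathcal X}$, and let the modeler attain $\mathbb E|Y-S|\le\epsilon$ for every $r\in\mathcal H_d$. In contrast, any score $h$ learned from $n$ records has, on average over $\mathcal H_d$,*

$$
J(h)\le\frac{2n}{d},\qquad \mathbb E(Y-h)^2\ge\frac14\Big(1-\frac{2n}d\Big). \tag{5}
$$

Matching the modeler can therefore require $\Omega(m^2)$ records.

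## 4. Proposed ScoreExtractor Procedure

ScoreExtractor maintains a surrogate $g\in\mathcal R$ for the population score and improves it until the owner behaves alike on real and surrogate labels.

A *test* $T$ is a randomized function of a block with values in $[0,1]$. Its *advantage* is $\mathbb E_rT-\mathbb E_gT$, where the subscript gives the law of the block. Blocks from $P_g$ are called *synthetic*. Write $D(q\|g)=D_{\mathrm{KL}}(P_q\|P_g)$ and

$$
\operatorname{Proj}(p)=\arg\min_{q\in\mathcal R}D(q\|p).
$$

The accuracy parameter $\gamma$ is the reciprocal of an integer at least 2. Starting from $g=\operatorname{Proj}(1/2)$, the procedure repeats the following steps for $R=2m/\gamma^2$ rounds:

1. Form a family of tests from $g$ and the owner (Sections 4.2 and 4.3).
2. Evaluate the tests on $N$ fresh real blocks and $N$ synthetic blocks. Among the tests and their complements $1-T$, select the one with the largest empirical advantage.
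3. Update $g$ using the selected test and one more real block (Section 4.1).

It returns the state after step 1 of a uniformly random round. It reads $R(N+1)m$ records, with $N$ specified in Lemma 9.

### 4.1 Updating the Surrogate

Let $(X_i,Y_i)_{i\le m}$ be the fresh block. Replace its $i$th record by $(x,y)$ and redraw the labels of records $i+1,\dots,m$ from $g$. Let $M_i(x,y)$ be the expectation of $1+\gamma T$ on the resulting block, taken over the redrawn labels and the coins of $T$. The update is

$$
p_i(x)=\frac{g(x)M_i(x,1)}{g(x)M_i(x,1)+(1-g(x))M_i(x,0)},\qquad
g^+=\operatorname{Proj}\Big(\frac1m\sum_{i=1}^m p_i\Big). \tag{6}
$$

Thus $p_i$ predicts the $i$th label from the earlier ones, under the synthetic law tilted by $1+\gamma T$.

### 4.2 Tests for a Relabeling Owner

For $B\subseteq\mathcal X$, let $r^B$ equal $g$ on $B$ and $r$ elsewhere. To *mask* a block on $B$ is to redraw from $g$ the labels of the records whose features lie in $B$. Masking turns a real block into a block from $P_{r^B}$, and it preserves the law of a synthetic block.

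Run the owner on $\gamma^{-2}$ synthetic blocks, average the resulting functions $\psi(x,g(x))$, and round to the nearest multiple of $\gamma$. The result is the *extracted score* $h(x)$. Let $\mathcal B$ consist of the empty set and the sets

$$
B_{a,u}=\{x\in\mathcal X_a:h(x)\ge u\},\qquad u\in\{0,\gamma,\dots,1\}.
$$

Draw one point $\xi\sim P_X$. The tests are:

- **(T1)** For $B\in\mathcal B$ and $v\in[0,1]$: mask the block on $B$, run the owner to obtain $\psi$, and return $\mathbf 1(U\le\psi(\xi,v))$, with $U$ uniform on $[0,1]$.
- **(T2)** For $B\in\mathcal B$: the values $Y_1\mathbf 1_B(X_1)$ and $Y_1\mathbf 1_B(X_1)h(X_1)$.
- **(T3)** The value $h(X_1)\psi'(X_1,Y_1)$, where $\psi'$ comes from an independent synthetic block.

Here and below, tests with the same $B$ share their random choices on a given block.

### 4.3 Tests for a Representation Owner

For each group $a$, fix another group $b=b(a)$. For a channel $\kappa$, a function $e$ on $\mathcal X$, and a score $q$, define

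$$
Q_\kappa(e)=\mathbb E\big[\mathbb E[e(X)\mid Z,A]^2\big],\qquad
V_a(\kappa,q)=\sum_z\big|\pi_{b,1}(q)P_q(z,a,1)-\pi_{a,1}(q)P_q(z,b,1)\big|,
$$

where $P_q(z,a,1)=P_q(Z=z,A=a,Y=1)$. The first quantity measures how much of $e$ survives the channel. The second measures unfairness when the population score is $q$. The tests are:

- **(R1)** For $B=\emptyset$ or $B=\mathcal X\setminus\mathcal X_a$, and $\|e\|=1$: mask on $B$, run the owner to obtain $\kappa$, and return $Q_\kappa(e)$.
- **(R2)** For each $a$: mask on $\mathcal X\setminus\mathcal X_a$, run the owner, and return $V_a(\kappa,g)$.
- **(R3)** For each $a$: the value $Y_1\mathbf 1(A_1=a)$.

## 5. Finite-Sample Guarantees for ScoreExtractor

We state the assumptions and results, show that the hypotheses are needed, and then outline the proofs.

### 5.1 Assumptions

**Assumption 2.** *$\mathcal R=\mathcal R_1\times\dots\times\mathcal R_K$, where each $\mathcal R_a\subseteq[0,1]^{\mathcal X_a}$ is closed and convex.*

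Examples are the unrestricted class and group-wise linear, kernel, Lipschitz, monotone, or additive models. No bound on the complexity of $\mathcal R$ is assumed.

**Assumption 3.** *The true population score satisfies $\pi_{a,y}(r)\ge\eta>0$ for all $a,y$.*

Below, $C$ denotes a universal constant and

$$
\theta=\frac{4\epsilon+20\gamma}{\eta}.
$$

### 5.2 Results

In both theorems, the modeler's data come from an independent run of the owner on a real block.

**Theorem 4.** *Let a relabeling owner read $m$ records and be $\epsilon$-fair on $\mathcal R$. Under Assumptions 1–3, ScoreExtractor reads at most*

$$
Cm^2\gamma^{-4}\log(K/\gamma)
$$

*records and returns a score $h$ with the following properties, for every $r\in\mathcal R$.*

*(a) It has the modeler's rates:*

$$
\mathbb E_h\max_{a,y}\big|\mathbb E[h(X)\mid A=a,Y=y]-\mathbb E[S\mid A=a,Y=y]\big|\le\theta .
$$

*(b) If the rules are unweighted and the modeler does not threshold, then $\mathbb E(Y-h(X))^2\le\mathbb E(Y-S)^2+4\theta$.*

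*(c) If $\mathcal R=[0,1]^{\mathcal X}$, then for every loss $\ell(y,s)$ that is convex and $\Lambda$-Lipschitz in $s$,*

$$
\mathbb E\,\ell(Y,h(X))\le\mathbb E\,\ell(Y,S)+3\Lambda\theta .
$$

*In this case, $h$ can be trained and evaluated with $\operatorname{poly}(m,K,1/\gamma)$ arithmetic operations, samples from $P_X$, and calls to the owner and its rules.*

By (a) and (2), $h$ is itself approximately fair. Part (c) extends to cross-entropy. For $\theta\le1/4$, shrinking a score $s$ to $\sqrt\theta+(1-2\sqrt\theta)s$ costs at most $2\sqrt\theta$ and makes the loss $\theta^{-1/2}$-Lipschitz. The shrunken $h$ is therefore within $5\sqrt\theta$ of the modeler.

**Theorem 5.** *Let a representation owner read $m$ records and be $\epsilon$-fair on $\mathcal R$; equal opportunity suffices. Under Assumptions 2 and 3, ScoreExtractor reads at most $Cm^2\gamma^{-4}\log|\mathcal X|$ records and returns $g$ such that, for every $r\in\mathcal R$,*

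$$
\mathbb E\Big[\big(\mathbb E[Y\mid Z,A]-\mathbb E[g(X)\mid Z,A]\big)^2\Big]\le K\theta .
$$

*The inner expectations hold $g$ and $\kappa$ fixed.*

We make the following remarks.

1. By Jensen's inequality, the score $\mathbb E[g(X)\mid Z]$ is within $K\theta$ of the best modeler in Brier score. Decisions based on it are within $2\sqrt{K\theta}$ for every loss with values in $[0,1]$. It is a function of $Z$, so it inherits the fairness of the representation.
2. By Proposition 3, the exponent of $m$ cannot be lowered in either theorem.
3. Theorem 4(c) is also a computational statement. Suppose no polynomial-time learner beats a constant score on some family of distributions, as is believed for noisy parities. Then a polynomial-time relabeling owner that is fair for all $r$ leaves an advantage of only $O(\theta)$ to a modeler with unlimited computation.
4. Publishing labels weighted by $h$ is pre-processing of the form used by FST. Up to squaring the sample size, that form loses nothing.

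### 5.3 Discussion of Assumptions

Both parts of Assumption 2 are needed. In the setting of Proposition 3, unmodified data are exactly fair on $\{0,1\}^{\mathcal X}$, which is a product but not convex. They are also exactly fair on $\{r:r(\cdot,1)=r(\cdot,2)\}$, which is convex but not a product. Both classes contain $\mathcal H_d$.

A term of order $\epsilon$ in $\theta$ is needed as well. The rule $\psi(x,v)=\frac12+\epsilon(v-\frac12)$ uses no data, is $\epsilon$-fair, and gives $J(S)=\epsilon$ on $\mathcal H_d$.

The criterion and the kind of owner also matter.

**Proposition 6.** *In the setting of Proposition 3, let the modeler output the conditional probability of the published label. Each of the following owners exists, meets its criterion for all $r\in[0,1]^{\mathcal X}$, and attains the stated index on $\mathcal H_d$.*

1. *A relabeling owner that reads $\lceil\epsilon^{-2}\rceil$ records, satisfies the statistical parity condition $|\mathbb E[(S-\frac12)\mathbf 1(A=a)]|\le\epsilon$, and has $J(S)=1/2$.*
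2. *A relabeling owner that reads no records, satisfies equal opportunity with tolerance $\epsilon$, and has $J(S)=1$.*
3. *An owner that may also copy records to other feature values, reads 8 records, satisfies (2) with $\epsilon=0$, and has $J(S)\ge1/24$.*

By (5), matching any of these owners takes $\Omega(d)$ records, and $d$ is arbitrary. Wei et al. (2021, Section 2.4) observe that changing features gains nothing when $r$ is known. Item 3 and Theorem 4 show that it can give an unbounded saving in sample size when $r$ is unknown.

### 5.4 Proof Outlines

The lemmas below are proved in Appendix A.2.

#### 5.4.1 Fooling the Owner

A test with constant advantage on a block improves the surrogate by order $1/m$.

**Lemma 7.** *Let $\mathcal R$ be closed and convex, $r\in\mathcal R$, and $D(r\|g)<\infty$. For any test $T$, update (6) satisfies*

$$
\mathbb E\,D(r\|g^+)\le D(r\|g)-\frac{\gamma}{m}\Big(\mathbb E_rT-\mathbb E_gT-\frac\gamma2\Big).
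$$

*Consequently, the test selected in a uniformly random round has expected advantage at most $\gamma$.*

This already has a consequence outside fairness. On every convex class, estimating predictability is at most quadratically easier than learning.

**Corollary 8.** *Let $\mathcal R$ be closed and convex, and let an estimator $\hat c\in[0,1]$ based on $m$ records satisfy $|\mathbb E_q\hat c-\|q\|^2|\le\epsilon$ for all $q\in\mathcal R$. Then $2m^2/\gamma^2$ records suffice to find $g$ with $\mathbb E\|r-g\|^2\le2\epsilon+3\gamma$.*

*Proof.* Skip step 2 and always use $T=(\hat c+2-2Y_1g(X_1))/3$. Its advantage is at least $(\|r-g\|^2-2\epsilon)/3$. Apply Lemma 7. ∎

An owner, unlike an estimator, does not announce how well the modeler will do. Whether its rule is fair depends on the unknown $r$, so the learner cannot simply test for fairness. This is why (T1) ranges over all values $v$ that $r(\xi)$ might take, and (R1) over all directions $e$ that $r-g$ might have. The next lemma shows that these infinite families are affordable.

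Let $\Delta$ be the supremum of $|\mathbb E_rT-\mathbb E_gT|$ over the family formed in the returned round.

**Lemma 9.** *Take $N=\lceil C\gamma^{-2}\log(K/\gamma)\rceil$ for (T1)–(T3), and $N=\lceil C\gamma^{-2}\log|\mathcal X|\rceil$ for (R1)–(R3). Then $\mathbb E\Delta\le2\gamma$. For (T1)–(T3) and $\mathcal R=[0,1]^{\mathcal X}$, there is an implementation with the cost stated in Theorem 4(c) and $\mathbb E\Delta\le3\gamma$.*

These values of $N$ give the sample sizes in both theorems.

#### 5.4.2 Relabeling Owners (Theorem 4)

Let $\bar\psi_q(x,v)$ be the mean of $\psi(x,v)$ when the owner reads a block from $P_q$. Fix the returned $g$ and $h$. Write $\Delta(\xi)$ to show the dependence on $\xi$, and define

$$
\bar\Delta=\mathbb E_\xi\Delta(\xi),\qquad
\zeta=\mathbb E_X\big|h(X)-\bar\psi_g(X,g(X))\big|,\qquad
\Theta=\frac{4\epsilon+6\bar\Delta+\zeta}{\eta}.
$$

Sampling and rounding each contribute at most $\gamma/2$ to $\mathbb E\zeta$. Lemma 9 then gives $\mathbb E\Theta\le\theta$.

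The owner must be fair under both $r$ and $r^B$, yet it behaves almost identically under the two. An untouched group fixes the common rates. Hence replacing $r$ by $g$ on $B$ cannot have changed the modeler's rates in the group containing $B$.

**Lemma 10.** *If $B=B_{a,u}$ and $r^B\in\mathcal R$, then for $y=0,1$,*

$$
\big|\mathbb E\big[(S-h(X))\mathbf 1(h(X)\ge u)\mid A=a,Y=y\big]\big|\le\Theta .
$$

*Proof of Theorem 4.* (a) For $u=0$ we have $B=\mathcal X_a$, so $r^B\in\mathcal R$ by Assumption 2. Apply Lemma 10 and take expectations.

(b) Here $\psi(x,\cdot)$ is affine. The advantage of (T3) is therefore

$$
\mathbb E\big[h(X)\big(\bar\psi_g(X,r(X))-\bar\psi_g(X,g(X))\big)\big].
$$

Combining this with (T1) for $B=\emptyset$ gives $|\mathbb E[h(S-h)]|\le2\bar\Delta+\zeta\le\Theta$. Lemma 10 with $u=0$ gives $|\mathbb E[Y(S-h)]|\le\Theta$. The claim follows from

$$
(Y-S)^2\ge(Y-h)^2+2(h-Y)(S-h).
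$$

(c) Lemma 10 now applies to every $u$. Let $f_y$ be a nondecreasing subgradient of $\ell(y,\cdot)$ with $|f_y|\le\Lambda$. Then

$$
f_y(h)=f_y(0)+\sum_{u>0}\big(f_y(u)-f_y(u-\gamma)\big)\mathbf 1(h\ge u),
$$

and the absolute values of the coefficients sum to at most $3\Lambda$. Hence $|\mathbb E[f_Y(h)(S-h)]|\le3\Lambda\Theta$. The claim follows from $\ell(Y,S)\ge\ell(Y,h)+f_Y(h)(S-h)$. Efficiency is part of Lemma 9. ∎

#### 5.4.3 Representation Owners (Theorem 5)

Let $q^a$ equal $r$ on $\mathcal X_a$ and $g$ elsewhere, and let $e^a=(r-g)\mathbf 1_{\mathcal X_a}$. Under $q^a$, only group $a$ has a residual signal, so a fair channel must erase it.

**Lemma 11.** *If the owner reads a block from $P_{q^a}$, then $\mathbb E_{q^a}Q_\kappa(e^a)\le(4\epsilon+3\Delta)/\eta$.*

*Proof of Theorem 5.* Applying (R1) with $B=\emptyset$ and with $B=\mathcal X\setminus\mathcal X_a$ gives

$$
\mathbb E_rQ_\kappa(e^a)\le\mathbb E_{q^a}Q_\kappa(e^a)+2\Delta\|e^a\|^2 .
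$$

Since $Q_\kappa$ conditions on $A$, we have $Q_\kappa(r-g)=\sum_aQ_\kappa(e^a)$. Also $\sum_a\|e^a\|^2\le1$. Lemma 11 now yields

$$
\mathbb E_rQ_\kappa(r-g)\le K(4\epsilon+3\Delta)/\eta+2\Delta .
$$

Finally, $\mathbb E[Y\mid Z,A]=\mathbb E[r(X)\mid Z,A]$ and $\mathbb E\Delta\le2\gamma$. ∎

## 6. Conclusion

This paper determined how far a data owner can lag behind a modeler and still enforce equalized odds. In both standard forms of pre-processing, the owner can save a square root in sample size, and no more up to a logarithmic factor. For relabeling without model assumptions, the owner also saves no more than a polynomial amount of computation.

The results have limitations. They assume that the protected attribute is a feature, and Theorem 4 relies on the idealized modeler of Assumption 1. For restricted classes with reweighting, we match rates but not general losses. Polynomial running time is proved only in the setting of Theorem 4(c). The dependence on $\gamma$ has not been optimized.

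Open questions include: (1) whether the factor $\log|\mathcal X|$ in Theorem 5 is necessary; (2) what law holds when the protected attribute is unavailable at test time; and (3) how much utility an owner as in item 3 of Proposition 6 can preserve.

## Appendix A. Proofs

### A.1 Proofs for Section 3

Both proofs use a standard U-statistic. Let $V$ be a space of dimension at most $d$, with orthonormal basis $(\phi_j)$ and orthogonal projection $\Pi_V$. Let $k(x,x')=\sum_j\phi_j(x)\phi_j(x')$ and

$$
U_V=\frac1{m(m-1)}\sum_{i\ne j}Y_iY_jk(X_i,X_j).
$$

Then $\mathbb EU_V=\|\Pi_Vr\|^2$. A summand has second moment at most $\mathbb Ek(X_1,X_2)^2\le d$. Its conditional mean given one record is $Y\,\Pi_Vr(X)$, whose second moment is at most 1. Hence $\operatorname{Var}U_V\le4/m+2d/(m(m-1))$, and

$$
\mathbb E\big|U_V-\|\Pi_Vr\|^2\big|\le2/\sqrt m+2\sqrt d/m. \tag{7}
$$

#### A.1.1 Proof of Proposition 2

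Estimate $c_a$ by $U_V$, where $V$ is the space for group $a$ extended by zero. Estimate $\pi_{a,y}$ by the empirical frequency $\hat\pi_{a,y}$. Let $c_{a,y}=\pi_{a,y}\mu_{a,y}$, and let $\hat c_{a,y}$ be its estimate through (3). By (7), the error

$$
\delta_{a,y}=|\hat\pi_{a,y}-\pi_{a,y}|+|\hat c_{a,y}-c_{a,y}|
$$

has expectation at most $\epsilon_m$.

Choose $\hat\mu_{a,y}\in[0,1]$ to minimize $|\hat\pi_{a,y}\hat\mu_{a,y}-\hat c_{a,y}|$. The minimum is at most $\delta_{a,y}$, so $\pi_{a,y}|\hat\mu_{a,y}-\mu_{a,y}|\le2\delta_{a,y}$. Cells of probability zero satisfy (2) trivially.

If $\tau>0$, then $\beta_a\le1/(2-\hat\rho_a)\le1$, and the parenthesis in (4) has absolute value at most $1-\hat\rho_a/2$. Thus (4) is a probability. Given the owner's block,

$$
\mathbb E[S\mid A=a,Y=y]=\tfrac12+\tau(y-\tfrac12)+\beta_a(\mu_{a,y}-\hat\mu_{a,y}).
$$

This proves (2) with tolerance $2\epsilon_m$ and $t_y=\frac12+(y-\frac12)\mathbb E\tau$. The last claim holds because $\mathbb E|\hat\rho-\rho|\le4K\epsilon_m/\eta$ and $\rho\mapsto\rho/(2-\rho)$ is 2-Lipschitz on $[0,1]$. ∎

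#### A.1.2 Proof of Proposition 3

*Relabeling.* Use Proposition 2. On $\mathcal H_d$ we have $\rho=1$, so $\mathbb E\tau\ge1-64\epsilon_m$. Summing (2) over the four cells gives

$$
\mathbb E|Y-S|\le\tfrac12(1-\mathbb E\tau)+8\epsilon_m\le40\epsilon_m.
$$

Choose $m$ with $40\epsilon_m\le\epsilon$.

*Representation.* Let $V=\{e:e(j,1)=-e(j,2)\}$, and choose $m$ so that (7) is at most $\epsilon^3/2$. The owner publishes $Z=j$ if $U_V\le\epsilon^2/2$, and a constant otherwise.

Take $t_y$ to be the modeler's rate in group 1, chosen arbitrarily if that cell is empty. Then (2) holds with zero error for group 1. For a given channel, the difference between the two groups' values of $\mathbb E[(S-t)\mathbf 1(A=a,Y=y)]$ is at most $\|\Pi_Vr\|$, for any $t\in[0,1]$. This proves (2) when $\|\Pi_Vr\|\le\epsilon$.

When $\|\Pi_Vr\|>\epsilon$, Markov's inequality shows that the index is published with probability at most $\epsilon$. A constant channel gives equal rates, so (2) again holds. On $\mathcal H_d$ we have $\Pi_Vr=0$. The index is then published with probability at least $1-\epsilon$, and it determines $Y$.

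*Learners.* Draw $r$ uniformly from $\mathcal H_d$. With probability at least $1-2n/d$, no training record shares the test record's pair $\{2j-1,2j\}$. On that event, $Y$ is a fair coin independent of $h(X)$. This gives the Brier bound and $\mathbb E|Y-h|\ge\frac12(1-2n/d)$. Since the labels are balanced, $J(h)=1-2\mathbb E|Y-h|$. ∎

### A.2 Proofs for Section 5.4

#### A.2.1 Proof of Lemma 7

Let $W_i=M_i(X_i,Y_i)$ for $i\ge1$. Let $W_0$ be the expectation of $1+\gamma T$ given $X_1,\dots,X_m$ when all labels are redrawn from $g$.

At $x=X_i$, the denominator in (6) equals $W_{i-1}$. Hence the probability that $p_i(X_i)$ assigns to $Y_i$ is $W_i/W_{i-1}$ times the probability that $g(X_i)$ assigns to it. The latter is almost surely positive because $D(r\|g)<\infty$.

The function $p_i$ does not depend on the $i$th record, so that record is an independent test point for it. Therefore

$$
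D(r\|g)-\mathbb E\,D(r\|p_i)=\mathbb E\log(W_i/W_{i-1}).
$$

Sum over $i$, and use $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$:

$$
\sum_{i=1}^m\big(D(r\|g)-\mathbb E\,D(r\|p_i)\big)=\mathbb E\log W_m-\mathbb E\log W_0\ge\gamma\,\mathbb E_rT-\frac{\gamma^2}2-\gamma\,\mathbb E_gT .
$$

By convexity, $p=\frac1m\sum_ip_i$ satisfies $D(r\|p)\le\frac1m\sum_iD(r\|p_i)$. For $r$ in the closed convex set $\mathcal R$, the Pythagorean inequality for information projections (Csiszár, 1975) states that

$$
D(r\|p)\ge D(r\|\operatorname{Proj}(p))+D(\operatorname{Proj}(p)\|p).
$$

This proves the first claim.

The same inequality bounds the initial divergence by $D(r\|1/2)\le\log2$. Summing the first claim over the $R$ rounds bounds the average expected advantage by $\gamma/2+m\log2/(\gamma R)\le\gamma$. ∎

#### A.2.2 Proof of Lemma 9

We show that, for real and for synthetic blocks, the expected supremum of the deviation between empirical and true test means is at most $\gamma/4$. Empirical advantages then have expected uniform error at most $\gamma/2$. The selected test thus has expected advantage at least $\mathbb E\Delta-\gamma$, and Lemma 7 gives $\mathbb E\Delta\le2\gamma$.

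*Tests (T1)–(T3).* Fix the $N$ blocks and all coins. For a given $B$, as $v$ increases, each of the $N$ indicators in (T1) changes at most once, because $\psi(\xi,\cdot)$ is monotone. The whole family therefore produces at most $L=|\mathcal B|(N+3)+1$ vectors in $[0,1]^N$. Symmetrization and the finite-class maximal inequality bound the expected supremum by $2\sqrt{2\log(2L)/N}$. Since $|\mathcal B|\le1+K(1+1/\gamma)$, this is at most $\gamma/4$.

*Tests (R1)–(R3).* We have $Q_\kappa(e)=\langle e,\Pi_\kappa e\rangle$, where

$$
\Pi_\kappa e=\mathbb E\big[\mathbb E[e(X)\mid Z,A]\,\big|\,X\big]
$$

is self-adjoint with $0\preceq\Pi_\kappa\preceq I$. For each block, place the $K+1$ operators from (R1) and the $2K$ scalars from (R2) and (R3) on the diagonal of one matrix. Its dimension is $L=(K+1)|\mathcal X|+2K$. The supremum in question is the operator norm of the centered average of $N$ independent such matrices.

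The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) states that an average of $N$ independent, centered, self-adjoint $L\times L$ matrices of norm at most 1 has norm at least $t$ with probability at most $2Le^{-Nt^2/8}$. Integrating and using $K\le|\mathcal X|$ gives the bound $\gamma/4$.

*Implementation.* For $\mathcal R=[0,1]^{\mathcal X}$, the projection is the identity. By (1), the points at which the indicators in (T1) change solve linear equations in $v$. Step 2 is thus a search over polynomially many candidates.

In (6), replace $M_i(x,y)$ by an average over $m^2/\gamma^2$ stored draws of the redrawn labels and coins. For each $(x,y)$, the expected error is at most $\gamma^2/(2m)$. Both the exact and the estimated values are at least 1, so the log-odds of $p_i(x)$ change by at most $\gamma^2/m$ in expectation. Cross-entropy is 1-Lipschitz in the log-odds. Each round therefore loses at most a further $\gamma^2/m$, which adds $\gamma$ to the bound on $\mathbb E\Delta$.

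Finally, each round stores its values of $g$ and $h$ on its own sample points. Computing $h(x)$ and $g^+(x)$ from $g(x)$ then takes polynomially many calls to the owner and its rules. A new point is evaluated in one pass through the rounds. ∎

#### A.2.3 Proof of Lemma 10

For a score $q$ and a group $c$, define

$$
G_c(q)=\mathbb E\big[\mathbf 1(A=c)\,q_y(X)\,\bar\psi_q(X,q(X))\big].
$$

Definition 1 says that $|G_c(q)-t_y(q)\pi_{c,y}(q)|\le\epsilon$ for all $q\in\mathcal R$. Now take $q=r^B$. By (T1), for all $x$ and $v$,

$$
|\bar\psi_q(x,v)-\bar\psi_g(x,v)|\le\Delta(x),\qquad|\bar\psi_r(x,v)-\bar\psi_g(x,v)|\le\Delta(x). \tag{8}
$$

Choose a group $b\ne a$. Since $q=r$ on $\mathcal X_b$, we have $\pi_{b,y}(q)=\pi_{b,y}(r)\ge\eta$, and (8) gives $|G_b(q)-G_b(r)|\le2\bar\Delta$. Hence

$$
|t_y(q)-t_y(r)|\le(2\epsilon+2\bar\Delta)/\eta .
$$

In group $a$, (T2) gives $|\pi_{a,y}(q)-\pi_{a,y}(r)|\le\bar\Delta$. Therefore

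$$
|G_a(r)-G_a(q)|\le2\epsilon+\bar\Delta+\pi_{a,y}(r)\,(2\epsilon+2\bar\Delta)/\eta. \tag{9}
$$

On the other hand, with $\bar s(x)=\bar\psi_r(x,r(x))$,

$$
G_a(r)-G_a(q)=\mathbb E\Big[\mathbf 1_B\big(r_y\bar s-g_y\bar\psi_q(X,g(X))\big)\Big]+\mathbb E\Big[\mathbf 1_{\mathcal X_a\setminus B}\,r_y\big(\bar s-\bar\psi_q(X,r(X))\big)\Big].
$$

We modify the right-hand side in three steps.

1. Drop the second term and replace $\bar\psi_q$ by $\bar\psi_g$ in the first. By (8), this costs at most $2\bar\Delta$ in total.
2. Replace $\bar\psi_g(X,g(X))$ by $h(X)$. This costs at most $\zeta$.
3. Replace $g_yh$ by $r_yh$. By (T2), this costs at most $\bar\Delta$.

It follows that

$$
\big|\mathbb E[\mathbf 1_B\,r_y(\bar s-h)]\big|\le|G_a(r)-G_a(q)|+3\bar\Delta+\zeta .
$$

Substitute (9) and divide by $\pi_{a,y}(r)\ge\eta$. ∎

#### A.2.4 Proof of Lemma 11

We first show that $\mathbb E_qV_a(\kappa,q)\le2\epsilon$ for every $q\in\mathcal R$. The terms inside the absolute values in $V_a(\kappa,q)$ sum to zero. Let the modeler be the indicator of the set of $z$ where they are positive. By (2) with $y=1$,

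$$
\tfrac12\mathbb E_qV_a(\kappa,q)=\pi_{b,1}\,\mathbb E[S\mathbf 1(A=a,Y=1)]-\pi_{a,1}\,\mathbb E[S\mathbf 1(A=b,Y=1)]\le(\pi_{a,1}+\pi_{b,1})\epsilon\le\epsilon .
$$

Both $q^a$ and $g$ belong to $\mathcal R$. Using (R2) for the second bound, we obtain

$$
\mathbb E_{q^a}V_a(\kappa,q^a)\le2\epsilon,\qquad\mathbb E_{q^a}V_a(\kappa,g)\le2\epsilon+\Delta. \tag{10}
$$

Let $W=\sum_z|P_r(z,a,1)-P_g(z,a,1)|$. Since $|e^a|\le1$, we have $Q_\kappa(e^a)\le W\le1$. The score $q^a$ agrees with $r$ on group $a$ and with $g$ on group $b$, so the triangle inequality gives

$$
\pi_{b,1}(g)\,W\le V_a(\kappa,q^a)+V_a(\kappa,g)+|\pi_{a,1}(r)-\pi_{a,1}(g)| .
$$

By (R3), the last term is at most $\Delta$, and $\pi_{b,1}(g)\ge\eta-\Delta$. Hence $\eta W\le V_a(\kappa,q^a)+V_a(\kappa,g)+2\Delta$. Take expectations and apply (10). ∎

### A.3 Proof of Proposition 6

*Item 1.* Let $\hat p_a=\min\{1,2\hat\pi_{a,1}\}$, and publish label 1 with probability $\frac12+\frac12(Y-\hat p_A)$. Then $S=\frac12+\frac12(r(X)-\hat p_A)$. The violation is at most $\frac12\mathbb E|\hat\pi_{a,1}-\pi_{a,1}|\le\epsilon$. On $\mathcal H_d$, $r(X)=Y$ and $A$ is independent of $Y$, so $J(S)=1/2$.

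*Item 2.* Keep the labels, and give weight 1 to positive records and weight $\epsilon$ to negative ones. Then $\psi(x,v)=v/(v+\epsilon(1-v))$, so $v(1-\psi(x,v))\le\epsilon$. This is (2) for $y=1$ with $t_1=1$. On $\mathcal H_d$, $S=Y$.

*Item 3.* Let $\Phi(u,v)=1/(1+u+v)$. For any $x,x',x''$, the owner can make the modeler output $\Phi(r(x'),r(x''))$ at $x$. It publishes the records at $x$ with label 1 and weight $1/P_X(x)$. It also copies the positive records at $x'$ and $x''$ to $x$, with label 0 and weights $1/P_X(x')$ and $1/P_X(x'')$. Exchanging the published labels gives $1-\Phi$ instead.

If some cell $(a,y)$ is missing from its 8 records, the owner publishes fair coin flips. Otherwise, let $x_{a,y}$ be the features of the first record in that cell, and write $u_{a,y}=r(x_{a,y})$. For $x$ in group $a$, with $b$ the other group, the owner chooses uniformly among the four outputs

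$$
\Phi(r(x),u_{b,1}),\qquad 1-\Phi(r(x),u_{b,0}),\qquad 1-\Phi(u_{a,0},u_{b,1}),\qquad \Phi(u_{a,0},u_{b,0}).
$$

Given that all cells occur, the $u_{a,y}$ are independent. Each is distributed as $r(X)$ given $A=a,Y=y$. In both groups, the rate for $y=0$ is therefore $1/2$. Since $\Phi$ is symmetric, the rate for $y=1$ in both groups is

$$
\frac12+\frac14\mathbb E\big[\Phi(u_{1,1},u_{2,1})-\Phi(u_{1,1},u_{2,0})-\Phi(u_{1,0},u_{2,1})+\Phi(u_{1,0},u_{2,0})\big].
$$

Thus (2) holds with $\epsilon=0$. On $\mathcal H_d$ we have $u_{a,y}=y$, so the bracket equals $1/3$. All cells occur with probability at least $1-4(3/4)^8>1/2$, which gives $J(S)\ge1/24$. ∎
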